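\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{The optimal dimension-free convergence factor of inverse-free methods for generalized absolute value equations with $\sigma_{\min}(A)>\|B\|$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the generalized absolute value equation $Ax-B|x|=c$ can be solved by matrix--vector products when the singular values of $A$ lie in a known interval $[\sigma,L]$, $\|B\|\le\beta<\sigma$, and the dimension is unrestricted. The optimal worst-case convergence factor per product with $A^\top$ is $q=(L-\sigma+2\beta)/(L+\sigma)$. An explicit three-step iteration attains it from every initial point. For every number of steps, its error bound relative to the initial residual is within a factor of two of a lower bound valid for all adaptive randomized methods. We also find the optimal factor of schemes that combine values of $A^\top(Ax-B|x|-c)$, which include the explicit discretizations of a recent fixed-time stable dynamical system. If $\beta>0$ and $L>\sigma$, this factor is given by a conformal map and is strictly larger than $q$.
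\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the generalized absolute value equation (GAVE)
\begin{equation}\label{eq:gave}
r(x):=Ax-B|x|-c=0,
\end{equation}
with data $A,B\in\mathbb{R}^{n\times n}$ and $c\in\mathbb{R}^n$, the absolute value being taken componentwise. The case $B=I$ is the absolute value equation (AVE). These equations encode linear complementarity problems and are NP-hard in general \cite{mang2007,mame2006}. We fix numbers $0\le\beta<\sigma\le L$ and write $\mathcal G$ for the class of all GAVEs, of any order $n$, with
\begin{equation}\label{eq:class}
\sigma\le\sigma_{\min}(A)\le\|A\|\le L,\qquad \|B\|\le\beta .
\end{equation}
Each member of $\mathcal G$ has a unique solution $x_*$ \cite{wuli2020}.

The Picard iteration \cite{rohn2014} contracts by $\beta/\sigma$ on $\mathcal G$, but it applies $A^{-1}$ at every step. Several methods avoid this. Chen et al.\ \cite{cyyh2021} introduce an inverse-free dynamical system for AVE. Xie, Qi and Han \cite{xiqh2025} analyze sketched steps along $g(x):=A^\top r(x)$. Without sketching, their convergence factor on $\mathcal G$ is $\sqrt{1-(\sigma^2-\beta^2)/L^2}$. Polyak step-sizes are added in \cite{czhx2026}, and monotone AVEs are treated in \cite{waxi2026}. Li, Chen, Yu, Chen and Han \cite{lcych2025} study the system
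\begin{equation}\label{eq:flow}
\frac{{\rm d}x}{{\rm d}t}=-\left(\rho_1\|\gamma g(x)\|^{\lambda_1-1}+\rho_2\|\gamma g(x)\|^{\lambda_2-1}\right)\gamma g(x),
\end{equation}
where $\rho_1,\rho_2,\gamma>0$, $0<\lambda_1<1<\lambda_2$, and the right-hand side is zero at $x_*$. They prove that it reaches $x_*$ within a time independent of the initial point. They also state that its forward-Euler discretization is $\epsilon$-accurate after $\lceil 1/(\eta\gamma)\rceil$ steps, for suitable parameters and a small enough time-step $\eta$. The admissible $\eta$ is not quantified. This leaves open how much work the scheme needs, and how much a better discretization or a different inverse-free method could save.

The answer is governed by the two constants in the error bound of \cite{lcych2025}, recalled in Lemma~\ref{lem:eb}. Put
\begin{equation}\label{eq:const}
m=\sigma-\beta,\quad M=L+\beta,\quad q=\frac{M-m}{M+m},\quad C_0=\frac12\left(\frac1m+\frac1M\right).
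\end{equation}
We prove the following for the class $\mathcal G$, in exact arithmetic.
\begin{itemize}
\item An explicit iteration, which knows $\sigma,L,\beta$ and multiplies once per step by each of $A$, $B$ and $A^\top$, has error at most $2C_0q^N\|r(x^{(0)})\|$ after $N$ steps (Theorem~\ref{thm:upper}).
\item No randomized method with $N$ transposed products and a bounded number of other products guarantees less than $C_0q^N\|r(x^{(0)})\|$ in all dimensions, even if $B=\beta I$ (Theorem~\ref{thm:lower}).
\item If $\beta>0$ and $L>\sigma$, the optimal factor of schemes that combine values of $g$ is a conformal invariant $q_\Omega>q$ (Theorem~\ref{thm:g}). Hence no explicit Runge--Kutta or linear multistep discretization of \eqref{eq:flow} attains the factor $q$.
\item If $L\ge2\sigma$, then as $\epsilon\to0$ the forward-Euler scheme needs at least a constant times $L/\sigma$ as many steps as our iteration to become and remain $\epsilon$-accurate in the worst case, whatever its parameters (Theorem~\ref{thm:euler}).
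\end{itemize}

The closest earlier results concern linear systems. For $B=0$, the number $q$ is the factor of the Chebyshev iteration \cite{gova1961} on the normal equations. Optimality among deterministic methods is classical in that case \cite{nemi1992}, and randomized lower bounds of the right order are due to Derezi\'nski, Epperly and Meyer \cite{deem2026}; see also Shamir \cite{sham2026}. These results do not settle $\mathcal G$. A lower bound for the matrix $A-B$ does not cover methods that query $A$ and $B$ separately, and the polynomial argument for the upper bound fails once the iterates change orthant. We show that the nonlinear equation nevertheless has the same optimal factor as a linear system with singular values in $[m,M]$.

Several tools are borrowed. Treating the nonlinearity through a quadratic constraint follows \cite{lerp2016}, and our iteration resembles the triple momentum method \cite{vsfl2018} in its use of several extrapolated points. The lower bound combines the usual chain construction of oracle complexity with the gradual exposure of Haar matrices, as in \cite{lu2021,deem2026}. Conformal maps give optimal factors for linear problems in \cite{einv1985}, and are applied to games in \cite{asmlg2020}.

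Section~\ref{sec:pre} fixes the model and collects two lemmas. Section~\ref{sec:upper} presents the iteration and Section~\ref{sec:lower} the lower bound. Discretizations of \eqref{eq:flow} are the subject of Section~\ref{sec:disc}, and Section~\ref{sec:con} concludes.

\textbf{Notation.} The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, $\mathbf 1$ for the all-ones vector, $\Pi_{\mathcal Z}$ for the orthogonal projection onto a subspace $\mathcal Z$, and $\mathbb D$ for the open unit disc. We set $a=(L+\sigma)/2$ and $p=(L-\sigma)/(L+\sigma)$. Then $0\le p\le q<1$ and
\begin{equation}\label{eq:rel}
\begin{gathered}
L=a(1+p),\qquad\sigma=a(1-p),\qquad\beta=a(q-p),\\
M=a(1+q),\qquad m=a(1-q),\qquad C_0=\frac1{a(1-q^2)} .
\end{gathered}
\end{equation}

\section{Preliminaries}\label{sec:pre}

\begin{lemma}[{\cite[Theorem~2.2]{lcych2025}}]\label{lem:eb}
For every GAVE in $\mathcal G$ and every $x$, we have $\|r(x)\|/M\le\|x-x_*\|\le\|r(x)\|/m$.
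\end{lemma}

Convergence factors are therefore the same for errors and for residuals.

\begin{definition}\label{def:method}
An \emph{inverse-free method} receives $\sigma,L,\beta$, the vector $c$ and an initial point $x^{(0)}$. It accesses $A$ and $B$ through \emph{forward products} $(y,z)\mapsto(Ay,Bz)$ and \emph{transposed products} $(y,z)\mapsto(A^\top y,B^\top z)$. Its queries and its output $\hat x$ are arbitrary measurable functions of the input, the earlier answers and a random seed. A \emph{round} is a maximal run of consecutive transposed products.
\end{definition}

The lower bound uses one or two independent Haar-distributed orthogonal matrices. Let $U$ denote any of them or of their transposes. An \emph{exposure of $U$} reveals $Uy$ for a vector $y$ determined by the \emph{history}, which consists of an independent seed and the earlier exposures. Let $\mathcal K(U)$ be the span of the exposed arguments of $U$ and the exposed values of $U^\top$. Thus $U$ is known on $\mathcal K(U)$, and $\mathcal K(U^\top)=U\mathcal K(U)$.

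We fix a finite schedule saying which matrix is exposed at each time, and let $n\to\infty$. A random unit vector $v$ is \emph{almost orthogonal} to a random subspace $\mathcal Z$ if $\|\Pi_{\mathcal Z}v\|\to0$ in probability.

\begin{lemma}\label{lem:haar}
Let $v$ be a unit vector that is determined by the history and is almost orthogonal to $\mathcal K(U)$.
\begin{itemize}
\item[{\rm(i)}] After an exposure of any matrix other than $U$, including $U^\top$, the vector $v$ is still almost orthogonal to $\mathcal K(U)$.
\item[{\rm(ii)}] $Uv$ is almost orthogonal to every subspace $\mathcal Z$ of bounded dimension that is determined by the history.
\end{itemize}
\end{lemma}

\begin{proof}
Given the history, the Haar matrices are independent, and each $U$ restricts to a uniformly random isometry from $\mathcal K(U)^\perp$ onto $\mathcal K(U^\top)^\perp$. This follows by induction. An exposure reveals the image of at most one unit vector under one such isometry, and the rest of that isometry remains uniform by invariance under the stabilizer of the vector.

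Among the exposures in (i), only one of $U^\top$ can change $\mathcal K(U)$. It adds at most one direction, which is uniform in $\mathcal K(U)^\perp$. Hence $\|\Pi_{\mathcal K(U)}v\|^2$ grows by $O(1/n)$ in expectation.

For (ii), write $Uv=U\Pi_{\mathcal K(U)}v+v'$. Given the history, $v'$ is uniform on a sphere of radius at most one in a subspace of bounded codimension. Thus $\mathbb E\|\Pi_{\mathcal Z}v'\|^2=O(1/n)$, while the first term tends to zero in probability.
\end{proof}

\section{An inverse-free iteration with convergence factor $q$}\label{sec:upper}

Set $z^{(k)}=x^{(0)}$ for $k\le0$, $d^{(k)}=0$ for $k<0$, and $d^{(0)}=-a^{-2}A^\top r(x^{(0)})$. For $k=1,2,\ldots$, compute
\begin{equation}\label{eq:method}
\left\{
\begin{aligned}
z^{(k)}&=z^{(k-1)}+d^{(k-1)},\\
x^{(k)}&=\frac{z^{(k)}-q^2z^{(k-2)}}{1-q^2},\qquad y^{(k)}=\frac{z^{(k)}-q^2z^{(k-1)}}{1-q^2},\\
d^{(k)}&=2pq\,d^{(k-1)}-p^2q^2d^{(k-2)}-\frac{1-q^2}{a^2}A^\top\left(Ay^{(k)}-B|x^{(k)}|-c\right).
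\end{aligned}\right.
\end{equation}
The point $x^{(N)}$ costs $N$ forward and $N$ transposed products, and $B^\top$ is never used. The two terms of the equation are evaluated at different points. Section~\ref{sec:disc} shows what is lost by evaluating them together.

\begin{theorem}\label{thm:upper}
For every GAVE in $\mathcal G$, every $x^{(0)}$ and every $k\ge1$, iteration \eqref{eq:method} satisfies
\begin{equation}\label{eq:upper}
\|x^{(k)}-x_*\|\le C_0(p+q)q^{k-1}\|r(x^{(0)})\|\le2C_0q^k\|r(x^{(0)})\| .
\end{equation}
\end{theorem}

The proof rests on a scalar Lyapunov identity.

\begin{lemma}\label{lem:lyap}
Let $a=1$, $0<p<q<1$ and $h\in[\sigma^2,L^2]$. For an arbitrary real sequence $(\ell_k)$, define
\begin{gather*}
t_k=\ell_k-\ell_{k-2},\qquad u_k=\ell_k-p\ell_{k-1},\qquad \zeta_k=h\ell_{k-1}+pu_k-u_{k-1},\\
w_k=h(\ell_k-q\ell_{k-1})+qu_{k+1}-(1+pq)u_k+pu_{k-1},\\
V_k=\frac{\beta h}{L\sigma}t_k^2+\frac{M(L^2-h)}{2L}(u_k-u_{k-1})^2+\frac{m(h-\sigma^2)}{2\sigma}(u_k+u_{k-1})^2,
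\end{gather*}
and $\Psi_k=\beta V_k+mM\zeta_k^2$. Then
\begin{align}
\Psi_{k+1}-\Psi_k&=w_k^2-\beta^2ht_k^2-(q\zeta_{k+1}-\zeta_k)^2,\label{eq:diss}\\
\Psi_k&\ge\frac{\beta q^2}{p+q}\,ht_k^2.\label{eq:coer}
\end{align}
\end{lemma}

\begin{proof}
Put $v=u_{k+1}-u_{k-1}$ and $\xi=\zeta_{k+1}-q\zeta_k$. Since $\beta=q-p$, we have $w_k=\beta v+\xi$. We first show that
\begin{equation}\label{eq:V}
V_{k+1}-V_k=\beta(v^2-ht_k^2)+2\xi v .
\end{equation}
Both sides are affine in $h$, so it suffices to treat $h=\sigma^2$ and $h=L^2$.

Let $h=(1-p)^2$, and write $X=\ell_{k+1}-\ell_k$, $Y=\ell_k-\ell_{k-1}$, $Z=\ell_{k-1}-\ell_{k-2}$. Then
$$
t_k=Y+Z,\qquad v=X+(1-p)Y-pZ,\qquad \xi=p\left(X-(1+q)Y+qZ\right).
$$
Moreover $V_{k+1}=F(X,Y)$ and $V_k=F(Y,Z)$, where, with $b=q-p-2pq$,
\begin{align*}
F(X,Y)&=\frac{\beta(1-p)}{1+p}(X+Y)^2+\frac{2p(1+q)}{1+p}(X-pY)^2\\
&=(p+q)X^2+2bXY+\left(b+2p^2(1+q)\right)Y^2 .
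\end{align*}
For the right-hand side of \eqref{eq:V}, we expand
\begin{align*}
v^2-ht_k^2&=X^2+2(1-p)(XY-YZ)-2pXZ-(1-2p)Z^2,\\
\xi v/p&=X^2-(p+q)(XY-YZ)+\beta XZ-(1-p)(1+q)Y^2-pqZ^2 .
\end{align*}
Hence both sides of \eqref{eq:V} equal
$$
(p+q)X^2+2b(XY-YZ)-2p(1-p)(1+q)Y^2-\left(b+2p^2(1+q)\right)Z^2 .
$$
This computation is an identity of rational functions in $p$ and $q$. For fixed $h$, the substitution $(p,q,\ell_j)\mapsto(-p,-q,(-1)^j\ell_j)$ exchanges $L$ with $\sigma$ and $M$ with $m$, and it changes the sign of both sides of \eqref{eq:V}. So \eqref{eq:V} also holds at $h=L^2$.

Multiplying \eqref{eq:V} by $\beta$ gives $\beta(V_{k+1}-V_k)=w_k^2-\beta^2ht_k^2-\xi^2$. Since
$$
\xi^2=(1-q^2)(\zeta_{k+1}^2-\zeta_k^2)+(q\zeta_{k+1}-\zeta_k)^2
$$
and $1-q^2=mM$, we obtain \eqref{eq:diss}.

For \eqref{eq:coer}, note that $pu_k+u_{k-1}=pt_k+L\sigma\ell_{k-1}$. Therefore
\begin{align*}
&\sigma(L^2-h)(u_k-u_{k-1})+L(h-\sigma^2)(u_k+u_{k-1})-2L\sigma\zeta_k\\
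&\qquad=2h(pu_k+u_{k-1})+2L\sigma(pu_k-u_{k-1}-\zeta_k)=2pht_k .
\end{align*}
The quantity $\Sigma=\Psi_k/\beta-\beta ht_k^2/(L\sigma)$ is a nonnegative combination of the squares of $u_k-u_{k-1}$, $u_k+u_{k-1}$ and $\zeta_k$. The Cauchy--Schwarz inequality yields
\begin{align*}
4p^2h^2t_k^2&\le\left(\frac{2L\sigma^2(L^2-h)}{M}+\frac{2L^2\sigma(h-\sigma^2)}{m}+\frac{4L^2\sigma^2\beta}{mM}\right)\Sigma\\
&=\frac{4L\sigma(p+q)h}{mM}\,\Sigma,
\end{align*}
where we used $LM-\sigma m=2(p+q)$ and $M\sigma-mL=2\beta$. Consequently
$$
\frac{\Psi_k}{\beta}\ge\frac{(q^2-p^2)+p^2(1-q^2)}{(1-p^2)(p+q)}\,ht_k^2=\frac{q^2}{p+q}\,ht_k^2 ,
$$
which is \eqref{eq:coer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A small increase of $L$ and $\beta$ preserves \eqref{eq:class}, and each term of \eqref{eq:upper} depends continuously on these parameters. So we may assume $0<p<q$. Dividing $A,B,c,\sigma,L,\beta$ by $a$ changes neither the iterates nor the claim, so we may also assume $a=1$.

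Put $\nu=1-q^2$, $e=x^{(0)}-x_*$, $r_0=r(x^{(0)})$, and $x^{(k)}=y^{(k)}=x^{(0)}$ for $k\le0$. For every integer $k$, let
$$
\ell_k=q^{-k}A^{-\top}(z^{(k)}-x_*).
$$
Apply Lemma~\ref{lem:lyap} to each coordinate of $\ell_k$ in an orthonormal eigenbasis of $AA^\top$, with $h$ the corresponding eigenvalue. From now on $t_k,\zeta_k,w_k$ are the resulting vectors, and $\Psi_k$ is the sum over the coordinates. The terms $ht_k^2$ add up to $\|A^\top t_k\|^2$. The definitions give
\begin{align*}
q^kA^\top t_k&=\nu(x^{(k)}-x_*),\\
q^kw_k&=\nu A(y^{(k)}-x_*)+A^{-\top}\left(d^{(k)}-2pq\,d^{(k-1)}+p^2q^2d^{(k-2)}\right).
\end{align*}

For $k\ge1$, \eqref{eq:method} turns the second line into $q^kw_k=\nu B(|x^{(k)}|-|x_*|)$. Hence $\|w_k\|\le\beta\|A^\top t_k\|$, and \eqref{eq:diss} shows that $\Psi_{k+1}\le\Psi_k$.

It remains to bound $\Psi_1$. The vector $q\ell_{k+1}-\ell_k$ is zero for $k<0$ and equals $-r_0$ for $k=0$. Thus
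$$
\Psi_{-1}=q^2\Psi_0,\qquad q\zeta_0-\zeta_{-1}=0,\qquad q\zeta_1-\zeta_0=-pr_0 .
$$
Also $w_{-1}=q\nu Ae$ and $w_0=\nu Ae-r_0$. Identity \eqref{eq:diss} at $k=-1$ gives $\Psi_0=q^2\nu(\|Ae\|^2-\beta^2\|e\|^2)$. At $k=0$ it gives
\begin{align*}
\Psi_1&=\Psi_0+\|\nu Ae-r_0\|^2-\beta^2\nu^2\|e\|^2-p^2\|r_0\|^2\\
&=\nu\left(\|Ae-r_0\|^2-\beta^2\|e\|^2\right)+(q^2-p^2)\|r_0\|^2\le\beta(p+q)\|r_0\|^2,
\end{align*}
because $Ae-r_0=B(|x^{(0)}|-|x_*|)$. By \eqref{eq:coer}, for $k\ge1$,
$$
\frac{\beta q^2}{p+q}\,q^{-2k}\nu^2\|x^{(k)}-x_*\|^2\le\Psi_k\le\beta(p+q)\|r_0\|^2 .
$$
This is \eqref{eq:upper}, since $C_0=1/\nu$.
\end{proof}

\begin{remark}
The proof remains valid when $B|x|$ is replaced by any $\beta$-Lipschitz map. If $L=\sigma$, then $p=0$, and after its first step \eqref{eq:method} is the Picard iteration.
\end{remark}

\section{A lower bound for all inverse-free methods}\label{sec:lower}

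In this section $q>0$. Otherwise one step of \eqref{eq:method} is exact.

\begin{theorem}\label{thm:lower}
Let $N,T\ge1$ and $\delta\in(0,1)$. For every sufficiently large $n$, there are a random GAVE of order $n$ in $\mathcal G$ and a point $x^{(0)}$ with the following property. Every inverse-free method that makes at most $T$ products and has at most $N$ rounds satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:lower}
\|\hat x-x_*\|\ge(1-\delta)C_0q^N\|r(x^{(0)})\|\quad\text{and}\quad\|r(x^{(0)})\|\ge\tfrac12 .
\end{equation}
For methods with at most $T$ products of which at most $N$ are transposed, the same holds with $B=\beta I$.
\end{theorem}

\begin{proof}
\emph{The equation.} Let $P$ be a Haar orthogonal matrix. Let $Q$ be an independent Haar orthogonal matrix for the first assertion, and $Q=I$ for the second. Set
$$
A=a(P-pQ),\qquad B=\beta Q .
$$
By \eqref{eq:rel}, condition \eqref{eq:class} holds and $A-B=aP(I-qP^\top Q)$. Starting from a fixed unit vector $u_0$, define
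$$
v_j=P^\top u_j,\qquad u_{j+1}=Qv_j\qquad(j\ge0).
$$
Choose $J$ so that $S:=\sum_{i=0}^Jq^{2i}>(1-\delta)/(1-q^2)$, and put
$$
f=\sum_{i=0}^Jq^{J-i}u_i,\qquad \tau=\frac1{m(1-q)},\qquad x^{(0)}=\tau\mathbf 1,\qquad c=(A-B)x^{(0)}+f .
$$
Then $r(x^{(0)})=-f$. The vector $\Delta=(A-B)^{-1}f$ has norm at most $\|f\|/m\le\tau$. Hence $x^{(0)}+\Delta$ is nonnegative, and so it equals $x_*$. Since $P^\top Qv_j=v_{j+1}$, the Neumann series gives
\begin{equation}\label{eq:Delta}
\Delta=\frac1a\sum_{j\ge0}\mu_jv_j,\qquad \mu_j=\sum_{i=0}^{\min\{j,J\}}q^{j-i}q^{J-i}.
\end{equation}
In particular, $\mu_j=Sq^{j-J}$ for $j\ge J$.

\emph{Each round uncovers one link of the chain.} Take an arbitrary method for each $n$. It suffices to show that the probability of \eqref{eq:lower} tends to one, because we may take a nearly best method for each $n$. By inserting products at the zero vector, we may assume a fixed schedule: $N$ rounds, each preceded and followed by $T$ forward products. Each round has $T$ products if $Q$ is random, and one product if $Q=I$. Products are answered by exposures.

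Let $(I_j)$ be the statement that $u_j$ is determined by the history and is almost orthogonal to $\mathcal K(P^\top)$. Initially $(I_0)$ holds. By Lemma~\ref{lem:haar}(i), forward products preserve $(I_j)$. The following \emph{advance} answers one round, possibly empty, and leads from $(I_j)$ to $(I_{j+1})$.

First expose $v_j=P^\top u_j$. By Lemma~\ref{lem:haar}(ii),
\begin{equation}\label{eq:fresh}
\begin{gathered}
v_j\text{ is almost orthogonal to every subspace of bounded dimension}\\
\text{that was determined before this exposure.}
\end{gathered}
\end{equation}
\begin{itemize}
\item Suppose that $Q$ is random. By \eqref{eq:fresh}, $v_j$ is almost orthogonal to $\mathcal K(Q)$. Answer the round. This exposes only $P^\top$ and $Q^\top$, so the property persists by Lemma~\ref{lem:haar}(i). Now expose $u_{j+1}=Qv_j$. Lemma~\ref{lem:haar}(ii) with $\mathcal Z=\mathcal K(P^\top)$ gives $(I_{j+1})$.
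\item Suppose that $Q=I$. The round requires $P^\top y$ for one vector $y$, which was determined before $v_j$ was exposed. After it is answered, $\mathcal K(P^\top)$ is spanned by its value before the advance, $u_j$ and $y$. Since $u_{j+1}=v_j$, \eqref{eq:fresh} gives $(I_{j+1})$.
\end{itemize}

Make $J$ empty advances and expose $Px^{(0)}$ and $Qx^{(0)}$. The history now determines $c$. Run the method, which takes $N$ advances. At its end, $(I_{J+N})$ holds and the history determines $\hat x$. Continue with any fixed number of empty advances. Writing $o(1)$ for terms that tend to zero in probability, we get from \eqref{eq:fresh}
\begin{equation}\label{eq:orth}
\begin{aligned}
\langle v_i,v_j\rangle&=o(1)&&(i\ne j),\\
|\langle v_j,\hat x-x^{(0)}\rangle|&\le o(1)\,\|\hat x-x^{(0)}\|&&(j\ge J+N).
\end{aligned}
\end{equation}

\emph{The error.} Let $\phi=\sum_{i=0}^Jq^iv_{J+N+i}$. We have $\langle u_i,u_j\rangle=\langle v_i,v_j\rangle$, and the coefficients in \eqref{eq:Delta} are summable and independent of $n$. Hence \eqref{eq:orth} gives
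$$
\|f\|^2=S+o(1),\qquad\|\phi\|^2=S+o(1),\qquad\langle\phi,\Delta\rangle=a^{-1}q^NS^2+o(1).
$$
On the other hand,
\begin{align*}
\langle\phi,\Delta\rangle&=\langle\phi,x_*-\hat x\rangle+\langle\phi,\hat x-x^{(0)}\rangle\\
&\le\|\phi\|\,\|\hat x-x_*\|+o(1)\left(\|\hat x-x_*\|+\tau\right).
\end{align*}
It follows that $\|\hat x-x_*\|\ge a^{-1}Sq^N\|f\|-o(1)$. Since $S\ge1$ and $S/a>(1-\delta)C_0$, the probability of \eqref{eq:lower} tends to one.
\end{proof}

Consider methods with at most $N$ transposed products and a bounded number of forward products. Let $\mathcal E_N$ be the infimum of the numbers $E$ for which one of these methods achieves $\|\hat x-x_*\|\le E\|r(x^{(0)})\|$, with probability at least $1/2$, for every GAVE in $\mathcal G$ and every $x^{(0)}$.

\begin{corollary}\label{cor:minimax}
For every $N\ge1$,
$$
C_0q^N\le\mathcal E_N\le\left(1+\frac pq\right)C_0q^N\le2C_0q^N .
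$$
In particular $\mathcal E_N^{1/N}\to q$, and $\mathcal E_N=C_0q^N$ when $L=\sigma$. Moreover, for any $\epsilon>0$, no method with a bounded number of products achieves $\|\hat x-x_*\|\le\epsilon$, with probability at least $1/2$, for every GAVE in $\mathcal G$ and every $x^{(0)}$.
\end{corollary}

\begin{proof}
The bounds follow from Theorem~\ref{thm:upper}, and from Theorem~\ref{thm:lower} with $\delta\to0$. Suppose that a method as in the last assertion exists. Run it on $(Rc,Rx^{(0)})$ and divide its output by $R>0$. By positive homogeneity, this gives a method with error at most $\epsilon/R$. For large $R$ this contradicts \eqref{eq:lower}.
\end{proof}

Thus fixed-time convergence has no inverse-free discrete counterpart that is uniform over $\mathcal G$. This is consistent with \cite[Theorem~4.1]{lcych2025}, where the time-step may depend on the equation and on the initial point.

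\section{Limits of discretizing the dynamical system}\label{sec:disc}

An explicit discretization of \eqref{eq:flow} moves only along values of $g$. We call
\begin{equation}\label{eq:scheme}
x^{(k)}=x^{(0)}-\sum_{j<k}\alpha_{kj}\,g(x^{(j)}),\qquad k=1,2,\ldots,
\end{equation}
a \emph{$g$-scheme} if the real numbers $\alpha_{kj}$ are functions of $\sigma,L,\beta,A,B$ and $g(x^{(0)}),\ldots,g(x^{(k-1)})$. When stage points are counted as iterates, this covers all explicit Runge--Kutta methods for \eqref{eq:flow}, and all consistent explicit linear multistep methods started by them. The time-steps may be adapted to the observed values of $g$.

Assume $\beta>0$ and define
$$
\Omega=\{\chi\in\mathbb C:\ |\chi-s^2|\le\beta s\ \text{ for some }s\in[\sigma,L]\}.
$$
This compact set is convex, being a projection of the convex set $\{(\chi,h):|\chi-h|\le\beta\sqrt h,\ \sigma^2\le h\le L^2\}$. It has interior points and does not contain $0$. Let $\psi$ be the conformal map of $\mathbb D$ onto $(\mathbb C\cup\{\infty\})\setminus\Omega$ normalized by
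$$
\psi(0)=\infty,\qquad q_\Omega:=\psi^{-1}(0)\in(0,1).
$$
It extends continuously to the unit circle. Its Laurent coefficients are real, because $\Omega$ is symmetric about the real axis.

\begin{theorem}\label{thm:g}
Let $0<\beta<\sigma<L$.
\begin{itemize}
\item[{\rm(i)}] For every $g$-scheme and every $N$, there are a GAVE in $\mathcal G$ and a point $x^{(0)}\ne x_*$ with $\|x^{(N)}-x_*\|\ge q_\Omega^N\|x^{(0)}-x_*\|$.
\item[{\rm(ii)}] There is a $g$-scheme, with coefficients depending only on $\sigma,L,\beta$, such that $\|x^{(k)}-x_*\|\le C_\vartheta\vartheta^k\|x^{(0)}-x_*\|$ throughout $\mathcal G$ for every $\vartheta\in(q_\Omega,1)$. The constant $C_\vartheta$ depends only on $\vartheta,\sigma,L,\beta$.
\item[{\rm(iii)}] $q_\Omega>q$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\mu$ be the image under $\psi$ of the Poisson measure of the point $q_\Omega$ on the unit circle. Let $\pi$ be a polynomial of degree at most $N$ with $\pi(0)=1$. The function $\omega^N\pi(\psi(\omega))$ is analytic in $\mathbb D$ and takes the value $q_\Omega^N$ at $q_\Omega$. Hence
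$$
\int|\pi|^2\,{\rm d}\mu\ge q_\Omega^{2N}.
$$
These integrals involve only finitely many moments of $\mu$. By Carath\'eodory's convex hull theorem, we may replace $\mu$ by a probability measure with finitely many atoms $\chi_l\in\Omega$, of masses $\mu_l$.

Choose $s_l\in[\sigma,L]$ with $|\chi_l-s_l^2|\le\beta s_l$, and identify $\mathbb R^2$ with $\mathbb C$. Let $A$ and $B$ be block diagonal, their $l$-th blocks being multiplication by $s_l$ and by $(s_l^2-\chi_l)/s_l$. Then \eqref{eq:class} holds, and the $l$-th block of $W=A^\top(A-B)$ is multiplication by $\chi_l$.

Run the scheme from the unit vector $e_0=(\sqrt{\mu_l})_l$, with $e\mapsto We$ in place of $g$. It produces $e_1,\ldots,e_N$, and $e_N=\pi(W)e_0$ for a real polynomial $\pi$ as above. Thus $\|e_N\|\ge q_\Omega^N$.

Finally take $x_*=(\max_k\|e_k\|)\mathbf 1$, $c=(A-B)x_*$ and $x^{(0)}=x_*+e_0$. Every $x_*+e_k$ is nonnegative, so $g(x_*+e_k)=We_k$. By induction, the iterates on this GAVE are $x^{(k)}=x_*+e_k$.

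(ii) Put $\Lambda(z)=\psi(q_\Omega z)$, expand $-1/\Lambda(z)=\sum_{j\ge1}\alpha_jz^j$ at the origin, and let $\alpha_{kj}=\alpha_{k-j}$. Write $e_k=x^{(k)}-x_*$ and $w_k=B(|x^{(k)}|-|x_*|)$. The formal series $\hat e=\sum_ke_kz^k$ and $\hat w=\sum_kw_kz^k$ satisfy
$$
\hat e=\frac{e_0}{1-z}+\frac1\Lambda\left(A^\top A\hat e-A^\top\hat w\right).
$$
Hence $\hat e=G_0e_0+G_1\hat w$, where
$$
G_0=\frac{\Lambda}{1-z}(\Lambda I-A^\top A)^{-1},\qquad G_1=-(\Lambda I-A^\top A)^{-1}A^\top .
$$
Both functions are analytic for $|z|<1/q_\Omega$, since $\Lambda$ omits $[\sigma^2,L^2]$ and the singularities at $z=0$ and $z=1$ are removable.

On the circle $|z|=1/\vartheta$ we have $\Lambda(z)\notin\Omega$, that is, $\beta s<|\Lambda(z)-s^2|$ for all $s\in[\sigma,L]$. By compactness and the singular value decomposition, $\beta\|G_1\|\le\theta<1$ and $\|G_0\|\le C$ on this circle, with $\theta$ and $C$ depending only on $\vartheta,\sigma,L,\beta$.

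Let $\|e\|_K^2=\sum_{k\le K}\vartheta^{-2k}\|e_k\|^2$. Truncating $\hat w$ after degree $K$ does not affect the coefficients of $G_1\hat w$ up to degree $K$. Parseval's identity and $\|w_k\|\le\beta\|e_k\|$ therefore give
$$
\|e\|_K\le C\|e_0\|+\frac\theta\beta\|w\|_K\le C\|e_0\|+\theta\|e\|_K .
$$
This proves (ii) with $C_\vartheta=C/(1-\theta)$.

(iii) Since $0<p<q$, the Joukowski map
$$
\psi_0(\omega)=a^2(1-p\omega)(1-q/\omega)=a^2(1+pq-p\omega-q/\omega)
$$
takes $\mathbb D$ conformally onto the exterior of a filled ellipse $\Omega_0$, with $\psi_0(0)=\infty$ and $\psi_0(q)=0$. For $|\omega|=1$, the number $s=a|1-p\omega|$ lies in $[\sigma,L]$, and
$$
|\psi_0(\omega)-s^2|=a^2(q-p)|1-p\omega|=\beta s .
$$
Thus $\partial\Omega_0\subset\Omega$, and $\Omega_0\subset\Omega$ by convexity. The inclusion is strict: $|\operatorname{Im}\chi|\le a\beta<L\beta$ on $\Omega_0$, whereas $L^2+{\rm i}L\beta\in\Omega$. So $\psi_0^{-1}\circ\psi$ maps $\mathbb D$ into itself, fixes $0$ and is not surjective. It sends $q_\Omega$ to $q$, and the Schwarz lemma gives $q<q_\Omega$.
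\end{proof}

The forward-Euler scheme of \cite{lcych2025} is much further from optimal. It reads
\begin{equation}\label{eq:euler}
\begin{gathered}
x^{(k+1)}=x^{(k)}-\alpha\left(\|g(x^{(k)})\|\right)g(x^{(k)}),\\
\alpha(t)=\eta\left(\rho_1\gamma^{\lambda_1}t^{\lambda_1-1}+\rho_2\gamma^{\lambda_2}t^{\lambda_2-1}\right).
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:euler}
Let $L\ge2\sigma$ and $0<\epsilon<\sigma/L^2$. Take $A={\rm diag}(\sigma,L)$, $B={\rm diag}(\beta,0)$ and $c=0$, and fix any parameters in \eqref{eq:euler}. If $\|x^{(k)}-x_*\|\le\epsilon$ for all $k\ge N$ and all $x^{(0)}$ with $\|r(x^{(0)})\|\le1$, then
$$
N\ge\left(\frac{L^2}{2\sigma m}-1\right)\ln\frac{\sigma}{L^2\epsilon}.
$$
\end{theorem}

\begin{proof}
Here $x_*=0$, and both coordinate axes are invariant. Write $t_k=\|g(x^{(k)})\|$. On the second axis, every $t_0\in(0,L]$ is allowed, $t_k\le L^2\epsilon$ for $k\ge N$, and
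$$
t_{k+1}=t_k\,|1-L^2\alpha(t_k)|\qquad(t_k>0).
$$
The function $\alpha$ is convex in $\ln t$ and tends to infinity at $0$ and at $\infty$. So $\{t>0:\alpha(t)\le2/L^2\}$ is empty or a compact interval $[t_-,t_+]$. For positive $t_k$ outside this set, $t_{k+1}>t_k$. The start $t_0=L>L^2\epsilon$ shows that the set is nonempty and that $t_+\ge L$.

The function $t(1-L^2\alpha(t))$ is analytic and nonconstant, so only countably many starts ever reach $0$. Any other orbit has $\limsup t_k\ge t_-$, since otherwise it would eventually increase to a positive fixed point below $t_-$. Hence $t_-\le L^2\epsilon$, and $\alpha\le2/L^2$ on $[L^2\epsilon,L]$.

Now start at $(1/m,0)^\top$, where the residual has norm one and $t_0=\sigma$. Put $\theta=2\sigma m/L^2\le1/2$. While $t_k\ge L^2\epsilon$, the first coordinate stays positive and
$$
(1-\theta)t_k\le t_{k+1}=t_k\left(1-\sigma m\,\alpha(t_k)\right)\le t_k .
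$$
Since $t_N\le\sigma(\sigma+\beta)\epsilon<L^2\epsilon$, we must have $\sigma(1-\theta)^N<L^2\epsilon$. The claim follows from $-\ln(1-\theta)\le\theta/(1-\theta)$.
\end{proof}

Because $\ln(1/q)\ge2m/M$, iteration \eqref{eq:method} meets the same requirement on all of $\mathcal G$ with $N=\lceil\frac{M}{2m}\ln(2C_0/\epsilon)\rceil$.

\begin{example}
Let $\sigma=1$, $L=100$, $\beta=0.9$, $\|r(x^{(0)})\|\le1$ and $\epsilon=10^{-8}$. Evaluating the bounds above gives the following counts. Every inverse-free method needs more than $10{,}100$ transposed products in the worst case over $\mathcal G$. Iteration \eqref{eq:method} needs fewer than $10{,}460$. Scheme \eqref{eq:euler} needs more than $460{,}000$ to become and remain accurate, for every choice of its parameters.
\end{example}

\section{Conclusion}\label{sec:con}

For GAVEs of unrestricted order that satisfy \eqref{eq:class}, the optimal convergence factor of inverse-free methods is $q=(L-\sigma+2\beta)/(L+\sigma)$. Iteration \eqref{eq:method} attains it, and its worst-case error relative to the initial residual is within a factor of two of the best possible at every step. When $\beta>0$ and $L>\sigma$, the $g$-schemes, which include the explicit Runge--Kutta and multistep discretizations of \eqref{eq:flow}, have the strictly larger optimal factor $q_\Omega$. We have not determined the exact value of $\mathcal E_N$ between the bounds of Corollary~\ref{cor:minimax} when $L>\sigma$, nor whether $q$ can be attained without knowing $\sigma$, $L$ and $\beta$.

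\end{document}
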